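# THE SHARP WORST-CASE RATE OF EXACT THREE-DIMENSIONAL SUBSPACE MINIMIZATION WITHOUT RESTART, AND ITS SLOWDOWN ON CONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact minimization, without restarts or safeguards, over the subspace spanned by the current gradient, the last step and the last gradient difference. Suppose that the iterates converge to a minimizer of a $C^2$ function at which the Hessian is positive definite with condition number at most $\kappa$. We show that their R-factor is at most an explicit number $\rho_\kappa=1-9/(2\kappa)+O(\kappa^{-2})$. The main result is that, in every dimension $n\ge7$, this bound is sharp even arbitrarily close to the minimizer. Rates as near to $\rho_\kappa$ as desired occur on conic functions, for all sufficiently close starting points in an open cone, and they persist under small $C^3$ perturbations that keep the minimizer. If the gradient difference is dropped from the subspace, the R-factor on the same problems tends to zero as the starting point approaches the minimizer. Thus the larger subspace can be slower by an arbitrarily large factor.

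**Mathematics Subject Classification.** 90C30, 65K05.

**Keywords.** Unconstrained optimization, subspace minimization, conic function, rate of convergence.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x). \tag{1.1}$$

For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A subspace method obtains its step by minimizing $f$, or a model of $f$, over $x_k+\Omega_k$, where $\Omega_k$ has small dimension.

The classical choice is the plane

$$\Omega_{k+1}=\operatorname{Span}\{g_{k+1},s_k\}. \tag{1.2}$$

Miele and Cantrell [9] minimized $f$ itself over this plane, and Yuan and Stoer [16] minimized a quadratic model. Andrei [2] worked with the larger space

$$\Omega_{k+1}=\operatorname{Span}\{g_{k+1},s_k,y_k\}. \tag{1.3}$$

Li *et al.* [8] combined (1.2) with the conic models of Davidon [6]. With the right parameters, such a model reproduces any conic function

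$$f(x)=\frac{x^TAx}{2(1+b^Tx)^2},\qquad 1+b^Tx>0, \tag{1.4}$$

where $A$ is symmetric positive definite and the minimizer has been placed at the origin. Wang, Pei, Wei and Yao [14] carried the conic approach over to (1.3). They proved global convergence, and suggested on the basis of their experiments that the third dimension may be an advantage.

To isolate the effect of the subspace, we remove the model error and minimize exactly. We call the resulting methods SM2 and SM3, for (1.2) and (1.3) respectively. Their speed is measured by the R-factor $R=\limsup_k\|x_k-x^*\|^{1/k}$, with $R=0$ in case of termination.

On quadratics both methods coincide with the linear conjugate gradient (CG) method. Cohen [3] proved $n$-step quadratic convergence for restarted nonlinear CG. Without restart, Crowder and Wolfe [4], Powell [12] and Yuan [15] showed that CG on a quadratic can be only linearly convergent when its first direction is not the negative gradient. Das Gupta *et al.* [5] gave worst-case bounds for two nonlinear CG formulas.

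The closest work is that of Kuruzov, Dorofeev and Gasnikov [7]. For large $\kappa$ they construct a strongly convex function and a trajectory on which exact subspace methods with a bounded window need $\Omega(\kappa)$ iterations per digit. Their bound gives the order in $\kappa$. It concerns a specially constructed starting point, and SM2 and SM3 follow the same trajectory from it.

Two questions therefore remain. What is the exact worst-case rate for (1.3)? Does the third direction help near the minimizer, where $f$ is almost quadratic? For $\kappa>1$, define $\rho_\kappa\in(0,1)$ by

$$\frac{(2+\rho_\kappa^2)^2}{1-\rho_\kappa^2}=\frac{(\kappa+1)^2}{\kappa},\qquad\text{so that}\qquad\rho_\kappa=1-\frac9{2\kappa}+O(\kappa^{-2}). \tag{1.5}$$

We prove that SM3 has $R\le\rho_\kappa$ whenever it converges to a nondegenerate minimizer of a $C^2$ function with Hessian condition number at most $\kappa$ (Theorem 3.1). For $n\ge7$ this cannot be improved, even for conic functions and open sets of starting points arbitrarily near the minimizer (Theorem 4.7). Steepest descent has the factor $1-2/\kappa+O(\kappa^{-2})$, so for large $\kappa$ the local worst case of SM3 is only $9/4$ times faster. In contrast, if the Hessian is Lipschitz continuous, the R-factor of SM2 tends to zero as $x_0\to x^*$ (Proposition 5.1).

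The mechanism is as follows. After $n$ iterations the run almost terminates, and the next step is almost a steepest descent step. For SM2 this acts as a restart. For SM3, the small deviation of that step from the gradient direction brings an old direction back into the subspace. A conservation law then prevents the method from recovering.

These results concern exact minimization without restart. They do not apply directly to the algorithm of [14], which uses estimated curvatures, restarts and a test for nearly dependent directions.

Section 2 derives the recurrences for the search directions. Section 3 proves the upper bound and describes the limiting behaviour of the third direction. Section 4 proves the main theorem, and Section 5 makes the comparison with SM2.

## 2. The search direction based on different subspaces

### 2.1. Algorithm and assumptions

**Algorithm 1** (SM2 and SM3)

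1. Given $x_0$, set $\Omega_0=\operatorname{Span}\{g_0\}$ and $k=0$.
2. If $g_k=0$, stop.
3. Let $x_{k+1}$ minimize $f$ over $x_k+\Omega_k$.
4. Define $\Omega_{k+1}$ by (1.2) for SM2, or by (1.3) for SM3. Increase $k$ and return to line 2.

We normalize $x^*=0$ and $f(0)=0$, and put $A=\nabla^2f(0)$.

**Assumption 2.1.** *The function $f$ is $C^2$ on a closed ball $\mathcal B$ centred at $0$, and $\nabla f(0)=0$. The eigenvalues of $A$ lie in $[\mu,L]$, where $0<\mu<L$, and those of $\nabla^2f$ lie in $[\mu/2,2L]$ on $\mathcal B$. The set $\{x\in\mathcal B:f(x)\le f_0\}$ contains $x_0$ and lies in the interior of $\mathcal B$. Line 3 is carried out within $\mathcal B$.*

**Assumption 2.2.** *The Hessian is Lipschitz continuous on $\mathcal B$ with constant $M$.*

Both assumptions hold when $x_0$ is close to a nondegenerate minimizer of a $C^3$ function. For convex or conic $f$ the restriction to $\mathcal B$ then has no effect, because small level sets lie in $\mathcal B$. In the rest of this section both assumptions are in force, and the constants in $O(\cdot)$ depend only on $\mu$ and $L$.

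### 2.2. Normalized recurrences

Put $\gamma_k=\|g_k\|$, $v_k=g_k/\gamma_k$ and $r_k=\gamma_{k+1}/\gamma_k$, with $v_{k+1}=0$ if $g_{k+1}=0$. Since $g_k^Ts_k<0$, we can write

$$s_k=-\frac{\gamma_k}{a_k}p_k,\qquad a_k>0,\qquad p_k=v_k+w_k,\qquad w_k\perp v_k .$$

In particular $w_0=0$. Exact minimization gives $g_{k+1}\perp\Omega_k$, so

$$v_{k+1}\perp v_k,\ p_k,\ p_{k-1},\qquad\text{and for SM3 also}\quad v_{k+1}\perp v_{k-1}. \tag{2.1}$$

Let $\beta_k=-a_kr_k$, $q_k=\beta_kv_{k+1}$ and $e_k=(a_k/\gamma_k)(y_k-As_k)$. Then

$$Ap_k=a_kv_k+q_k+e_k. \tag{2.2}$$

By the definition of $\Omega_{k+1}$, there are scalars $\sigma_k,\eta_k$ such that

$$w_{k+1}=\sigma_kp_k+\eta_kw_k. \tag{2.3}$$

We take $\eta_k=0$ for SM2, and also whenever $w_k=0$. Thus $\eta_k$ is the coefficient of the third direction. Finally, put $\zeta_k=M\sqrt{f_k}$.

**Lemma 2.3.** *We have $f_{k+1}\le(1-\mu/(4L))f_k$. The quantities $\sqrt{f_k}$, $\gamma_k$ and $\|x_k\|$ are comparable, and $\|p_k\|$, $a_k$, $1/a_k$ and $r_k$ are $O(1)$. Moreover, $\|e_k\|=O(\zeta_k)$ and $\sum_{j\ge k}\zeta_j=O(\zeta_k)$.*

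*Proof.* Comparability follows from the bounds on the Hessian, which also give $\gamma_k^2\ge\mu f_k$. Comparison with the gradient step of length $1/(2L)$, and strong convexity along $p_k$, yield

$$\frac{\gamma_k^2}{4L}\le f_k-f_{k+1}\le\frac{\gamma_k^2}{\mu\|p_k\|^2}.$$

This proves the decrease of $f_k$, the bounds on $r_k$ and $\sum\zeta_j$, and $1\le\|p_k\|^2\le4L/\mu$. If $\bar A_k$ is the mean Hessian on $[x_k,x_{k+1}]$, then $a_k=p_k^T\bar A_kp_k$ and $e_k=(A-\bar A_k)p_k$. The other claims follow. □

**Lemma 2.4.** *For both methods,*

$$a_k(\sigma_k-r_k)=p_k^Te_{k+1}-p_{k+1}^Te_k. \tag{2.4}$$

*For SM3 and $k\ge1$,*

$$\eta_k\,w_k^TAw_k=-v_{k+1}^TAw_k+w_k^T(e_{k+1}-\sigma_ke_k), \tag{2.5}$$

$$v_{k+1}^TAw_k=\eta_{k-1}\,v_{k+1}^TAw_{k-1}+\sigma_{k-1}v_{k+1}^Te_{k-1}. \tag{2.6}$$

*Proof.* By (2.1)–(2.3), we have $p_{k+1}^TAp_k=a_k(\sigma_k-r_k)+p_{k+1}^Te_k$ and $p_k^TAp_{k+1}=p_k^Te_{k+1}$. This gives (2.4).

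For SM3, $w_k$ is orthogonal to $v_k,v_{k+1},v_{k+2}$. Hence $w_k^TAp_k=w_k^Te_k$ and $w_k^TAp_{k+1}=w_k^Te_{k+1}$, and inserting (2.3) gives (2.5). To obtain (2.6), expand $w_k$ by (2.3) and use $v_{k+1}^TAp_{k-1}=v_{k+1}^Te_{k-1}$. □

Applying $A$ to $v_k=p_k-\sigma_{k-1}p_{k-1}-\eta_{k-1}w_{k-1}$ gives a perturbed Lanczos recurrence,

$$Av_k=q_k+\alpha_kv_k+\beta_{k-1}v_{k-1}+E_k,\qquad\alpha_k=a_k+a_{k-1}r_{k-1}^2, \tag{2.7}$$

$$E_k=e_k-r_{k-1}e_{k-1}-(\sigma_{k-1}-r_{k-1})Ap_{k-1}-\eta_{k-1}Aw_{k-1}. \tag{2.8}$$

In particular $\|E_k\|=O(\zeta_{k-1}+|\eta_{k-1}|)$. For $k=0$, (2.7) holds with $\alpha_0=a_0$, $\beta_{-1}=0$ and $E_0=e_0$.

### 2.3. An almost conserved function

For a complex variable $z$, write $G(u,u')=u^T(zI-A)^{-1}u'$ and

$$F(A,v,q)=\bigl(1+2G(v,q)\bigr)^2-4G(v,v)G(q,q). \tag{2.9}$$

This is a rational function of $z$. Generating functions of this kind are familiar from the discrete Neumann system [13], and we verify directly the property that we need. Let $F_k=F(A,v_k,q_k)$ and $F_{-1}=1$, and let $\|\cdot\|_\Gamma$ be the maximum norm on the circle $|z|=2L$.

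**Lemma 2.5.** *For both methods, $\|F_k-F_{k-1}\|_\Gamma=O(\|E_k\|)$.*

*Proof.* Put $v=v_k$, $q=q_k$ and $q^-=\beta_{k-1}v_{k-1}$. Then $F_{k-1}=F(A,v,q^-)$, and so

$$\tfrac14(F_k-F_{k-1})=G(v,q-q^-)\bigl(1+G(v,q+q^-)\bigr)-G(v,v)G(q-q^-,q+q^-).$$

By (2.7), $q+q^-=(A-\alpha_kI)v-E_k$. Since $\|v\|=1$ and $v\perp q,q^-$, we get

$$1+G(v,q+q^-)=(z-\alpha_k)G(v,v)-G(v,E_k), \tag{2.10}$$

$$G(q-q^-,q+q^-)=(z-\alpha_k)G(v,q-q^-)-G(q-q^-,E_k).$$

After substitution, the terms without $E_k$ cancel. □

## 3. Convergence rate from an arbitrary starting point

A run converging to a nondegenerate minimizer of a $C^2$ function satisfies Assumption 2.1 from some index on. This section does not use the initial condition $w_0=0$, so its results apply to all such runs.

### 3.1. The upper bound

**Theorem 3.1.** *Let $f$ be $C^2$ near a stationary point $x^*$ at which the Hessian has eigenvalues in $[\mu,L]$, and let $\kappa=L/\mu$. Every run of SM3 that converges to $x^*$ satisfies $R\le\rho_\kappa$.*

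*Proof.* We may assume $0<R\le1$. Fix $r\in(0,R)$, and put $z_k=r^{-k}x_k$ and $S_N=\sum_{k\le N}z_k^TAz_k$. Then $S_N\to\infty$ and $\limsup S_N^{1/N}\le(R/r)^2$. Hence $\liminf S_{N+2}/S_N\le(R/r)^4$. Along a suitable subsequence realizing this lower limit, the limits

$$K_{ij}=\lim\frac1{S_N}\sum_{k\le N}z_{k+i}^TAz_{k+j},\qquad H_{ij}=\lim\frac1{S_N}\sum_{k\le N}z_{k+i}^TA^2z_{k+j}$$

exist for $0\le i,j\le2$. They satisfy $\mu K\preceq H\preceq LK$, together with

$$1\le K_{jj}\le(R/r)^4,\qquad|H_{jj}-H_{00}|\le L\bigl((R/r)^4-1\bigr).$$

For $i<j$, (2.1) says that $g_{k+j}$ is orthogonal to $g_{k+i}$ and to $x_{k+j}-x_{k+i}$. Insert $g_k=Ax_k+o(\|x_k\|)$ in these relations. After scaling and summation the errors contribute $o(S_N)$. Therefore $H_{ij}=0$ and $K_{ij}=r^{j-i}K_{jj}$.

Letting $r\uparrow R$, we find a number $c$ such that

$$\mu K_R\preceq cI\preceq LK_R,\qquad K_R=\begin{pmatrix}1&R&R^2\\R&1&R\\R^2&R&1\end{pmatrix}.$$

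On vectors with equal first and last entries, $K_R$ has two eigenvalues $m_-\le m_+$, with sum $2+R^2$ and product $1-R^2$. From $\mu m_+\le Lm_-$ we obtain $R<1$ and

$$\frac{(2+R^2)^2}{1-R^2}\le\frac{(\kappa+1)^2}{\kappa}.$$

The left side increases with $R$, so $R\le\rho_\kappa$. □

### 3.2. Behaviour of the third direction

Akaike [1] used a monotone quantity to show that steepest descent is asymptotically confined to a plane. SM3 also has such a quantity.

**Theorem 3.2.** *Let SM3 converge, without terminating, to a nondegenerate minimizer near which the Hessian is Lipschitz continuous. Suppose that $\inf_kr_k>0$. Then at least one of the following holds.*

(a) *The angle between $s_{k+1}$ and the plane (1.2) tends to zero.*

(b) *There are four-dimensional subspaces $Z_k$, all of whose limit points are invariant under $A$, such that $\operatorname{dist}(v_{k+j},Z_k)\to0$ for each fixed $j\ge0$.*

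*Proof.* Constants may here depend on the run. By (2.4), both $\sigma_{k-1}$ and $\|w_k\|\ge|\sigma_{k-1}|$ stay away from zero for large $k$. In particular $\eta_k$ is bounded. Evaluate $p_{k-1}^TAp_{k+1}$ once by (2.2), and once by expanding $p_{k+1}$ with (2.3). This gives

$$-\beta_{k-1}\eta_k=\beta_{k+1}v_{k+2}^Tp_{k-1}+O(\zeta_{k-1}).$$

The projection of $v_{k+2}$ on the plane $\operatorname{Span}\{v_{k-1},w_{k-1}\}$ has some length $\chi_k\le1$. It is orthogonal to $w_k$, which lies in that plane. Computing the areas spanned by $w_k$ with $p_{k-1}$ and with $w_{k-1}$, we find

$$|v_{k+2}^Tp_{k-1}|=\chi_k\frac{|\eta_{k-1}|\|w_{k-1}\|}{\|w_k\|},\qquad|v_{k+2}^Tw_{k-1}|=\chi_k\frac{|\sigma_{k-1}|\|w_{k-1}\|}{\|w_k\|}. \tag{3.1}$$

Thus $\Lambda_k=|\eta_k|\|w_k\|/|\beta_k\beta_{k+1}|$ satisfies

$$\Lambda_k=\chi_k\Lambda_{k-1}+O(\zeta_{k-1}).$$

The errors are summable, so $\Lambda_k$ converges. If the limit is zero, (a) holds by (2.3).

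Otherwise $\chi_k\to1$. Let $Z_k$ be spanned by the orthogonal vectors $w_{k-1},v_{k-1},v_k,v_{k+1}$. The first three spanning vectors of $Z_{k+1}$ lie in $Z_k$, and the fourth is within $(1-\chi_k^2)^{1/2}$ of it. So the distance between $Z_k$ and $Z_{k+1}$ tends to zero. Consequently $v_{k+j}$ and $p_{k+j}$ approach $Z_k$ for each fixed $j\ge-1$. The same is true of $A^{-1}v_{k+j}$, because

$$A^{-1}v_i+o(1)=\frac{x_i}{\gamma_i}=\sum_{l\ge i}\frac{\gamma_l}{\gamma_ia_l}p_l$$

and the terms decay geometrically, uniformly in $i$. By the second formula in (3.1), $v_{k-1},\dots,v_{k+2}$ are uniformly independent. Every limit of $Z_k$ is therefore invariant under $A^{-1}$, and hence under $A$. □

## 4. Convergence rate near the minimizer

Throughout this section we fix $n\ge7$, $\kappa>1$ and $0<\rho<\rho_\kappa$. We first construct a stationary regime with ratio $\rho$ and prove that it is stable. We then show that a conic function can drive SM3 into it.

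### 4.1. A slow stationary regime

Let $\lambda(t)=1+\rho^2-2\rho t$.

**Lemma 4.1.** *There are nodes $1>t_1>t_2=0>t_3>-1$ and weights $\omega_i>0$ such that $\lambda(t_3)/\lambda(t_1)<\kappa$ and, with $\langle\varphi\rangle=\sum_i\omega_i\varphi(t_i)$,*

$$\langle1\rangle=1,\quad\langle t\rangle=0,\quad\langle t^2\rangle=\tfrac12,\quad\langle1/\lambda\rangle=\frac1{1-\rho^2},\quad|4\langle t^3\rangle|<\rho. \tag{4.1}$$

*Proof.* The polynomial $Q(t)=2t^2-\rho t-1$ has one root in $(-1,0)$ and one in $(0,1)$. The values of $\lambda$ at these roots have sum $2+\rho^2$ and product $1-\rho^2$. By (1.5), the ratio of the larger to the smaller is less than $\kappa$. The probability measure on the two roots with mean zero satisfies the four equalities in (4.1), and has $4\langle t^3\rangle=\rho$.

These equalities prescribe the measure on the space $\mathcal V=\{c(t)/\lambda(t):\deg c\le3\}$. Their Jacobian with respect to the two nodes and two weights is nonsingular, because a cubic with two double roots vanishes. By the implicit function theorem, we can add a small atom at $0$ and preserve the equalities by a small change of the other nodes and weights.

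Since $Q^2/\lambda+2t^3/\rho\in\mathcal V$, the new measure satisfies

$$4\langle t^3\rangle/\rho=1-2\langle Q^2/\lambda\rangle.$$

The last average is positive and small, which proves the inequality in (4.1). □

Write $\lambda_i=\lambda(t_i)$. Choose $\mu<\lambda_1$ and $L>\lambda_3$ with $L/\mu=\kappa$. Let $U$ be the direct sum of three plane rotations whose angles have cosines $t_1,t_2,t_3$. On $\mathbb R^n=\mathbb R^6\oplus\mathbb R^{n-6}$ define

$$A_*=(I-\rho U)(I-\rho U^T)\oplus\lambda_0I,\qquad\lambda_0\in(\lambda_1,\lambda_2).$$

The $i$-th plane is the eigenspace of $\lambda_i$. Let $v_*\in\mathbb R^6$ have squared length $\omega_i$ in that plane, and put

$$p_*=(I-\rho U^T)^{-1}v_*,\qquad w_*=p_*-v_*=\rho U^Tp_*,\qquad q_*=-\rho Uv_* .$$

By (4.1), $v_*$ is a unit vector orthogonal to $Uv_*$ and $U^2v_*$. Also $|v_*^TU^3v_*|<\rho$ and $\|p_*\|^2=1/(1-\rho^2)$. The last equality gives $\|p_*\|^2=1+\|w_*\|^2$, so $w_*\perp v_*$, or equivalently $p_*\perp Uv_*$. Moreover $A_*p_*=v_*+q_*$ and $A_*w_*=\rho(U^Tv_*-\rho v_*)$. It follows that

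$$w_*^TA_*p_*=0,\quad w_*^TA_*w_*=\rho^2,\quad(Uv_*)^TA_*w_*=0,\quad|(U^2v_*)^TA_*w_*|<\rho^2. \tag{4.2}$$

Let $G_*=\sum_i\omega_i/(z-\lambda_i)$. For $A=A_*$ we have $1+2G(v_*,q_*)=(z-1-\rho^2)G_*$, and therefore

$$F_*:=F(A_*,v_*,q_*)=G_*^2\bigl((z-1-\rho^2)^2-4\rho^2\bigr). \tag{4.3}$$

The last factor is negative on $[\lambda_1,\lambda_3]$.

### 4.2. Stability

**Lemma 4.2.** *Suppose that $\|v\|=1$, $q\perp v$ and $F(A_*,v,q)=F_*$. Then $(v,q)=(Yv_*,Yq_*)$ for an orthogonal matrix $Y$ commuting with $A_*$.*

*Proof.* Since $F_*\not\equiv1$, we can write $q=-\beta v'$ with $\beta>0$ and $\|v'\|=1$. Then

$$F_*=(1-2\beta G(v,v'))^2-4\beta^2G(v,v)G(v',v'),$$

and the right side is symmetric in $v$ and $v'$. The function $F_*$ has double poles at $\lambda_1,\lambda_2,\lambda_3$, so $G(v,v)$ has poles at all three points.

Between consecutive poles, $G(v,v)$ has exactly one zero, where its derivative is negative. At such a zero, $G(v,v')$ is regular, and $G(v',v')$ is either regular or has a simple pole with positive residue. Hence $F_*\ge0$ there. By (4.3), the point is one of the two zeros of $G_*$.

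It follows that $G(v,v)$ has no fourth pole, and has the same zeros and poles as $G_*$. Both functions behave like $1/z$ at infinity, so $G(v,v)=G_*$. By symmetry $G(v',v')=G_*$. Thus

$$(1-2\beta G(v,v'))^2=G_*^2\bigl((z-1-\rho^2)^2+4\beta^2-4\rho^2\bigr).$$

The last factor must be a square, which forces $\beta=\rho$. The value at infinity then gives $1-2\rho G(v,v')=(z-1-\rho^2)G_*$. Comparing residues, we see that $(v,v')$ and $(v_*,Uv_*)$ have the same Gram matrix in each eigenspace of $A_*$. This yields $Y$. □

**Lemma 4.3.** *For every $\delta>0$ there is $\nu>0$ with the following property. Let $f$ satisfy Assumptions 2.1 and 2.2 with the above $\mu,L$. If, at some index $m\ge1$, a run of SM3 satisfies*

$$\|A-A_*\|+\|v_m-v_*\|+\|p_m-p_*\|+\zeta_m<\nu,$$

*then it never terminates, and $|r_k-\rho|<\delta$ for all $k\ge m$.*

*Proof.* Put $D_k=\|A-A_*\|+\|F_k-F_*\|_\Gamma+\zeta_k$. All limits below are uniform over functions, runs and indices.

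The triples $(A,v_k,q_k)$ lie in a compact set. By Lemma 4.2, as $D_k\to0$ we have $(v_k,q_k)=(Yv_*,Yq_*)+o(1)$ for some orthogonal $Y$ commuting with $A_*$. Equation (2.2) and the relation $v_k^Tp_k=1$ determine $a_k$ and $p_k$ continuously from $A,v_k,q_k,e_k$. Hence

$$a_k\to1,\qquad r_k\to\rho,\qquad w_k=Yw_*+o(1),\qquad v_{k+1}=YUv_*+o(1).$$

If also $D_{k+1}\to0$ and $\eta_k\to0$, then (2.7) at index $k+1$ gives $v_{k+2}=YU^2v_*+o(1)$. Consequently, by (4.2),

$$\frac{|v_{k+2}^TAw_k|}{w_{k+1}^TAw_{k+1}}\longrightarrow\frac{|(U^2v_*)^TA_*w_*|}{\rho^2}<1.$$

We can therefore fix $\nu_1>0$, $\vartheta<1$ and $C$ with two properties. First, if $D_k\le\nu_1$, then $g_{k+1}\ne0$, $|r_k-\rho|<\delta$ and, by Lemma 2.5,

$$D_{k+1}\le D_k+C(|\eta_k|+\zeta_k). \tag{4.4}$$

Second, if $D_k,D_{k+1},|\eta_k|\le\nu_1$, then (2.5) and (2.6) give

$$|\eta_{k+1}|\le\vartheta|\eta_k|+C\zeta_k. \tag{4.5}$$

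As long as these inequalities apply, (4.5) and Lemma 2.3 bound the partial sums of $\sum_{j\ge m}|\eta_j|$ by a fixed multiple of $|\eta_m|+\zeta_m$. Then (4.4) bounds the next $D_k$ by a fixed multiple of $D_m+|\eta_m|$. If $D_m+|\eta_m|$ is small enough, induction shows that both inequalities apply for all $k\ge m$.

Finally, let $\nu\to0$. By (2.2), $a_m=p_m^T(Ap_m-e_m)\to1$ and $q_m\to q_*$, so $D_m\to0$. Equations (2.5) and (4.2) give $\eta_m\to0$. □

### 4.3. The first iterations

Let $f$ be $C^3$, with $f(x)=\frac12x^TAx+P(x)+o(\|x\|^3)$, where $P$ is a cubic form. Starting from $\epsilon u$ is equivalent to starting from $u$ for $f^\epsilon(x)=\epsilon^{-2}f(\epsilon x)$. The normalized quantities of Section 2 are unchanged by this scaling. In this subsection and the next, $x_k$, $g_k$ and $\gamma_k$ refer to the scaled problem. Its gradient

$$\nabla f^\epsilon(x)=\int_0^1\nabla^2f(t\epsilon x)x\,dt=Ax+\epsilon\nabla P(x)+o(\epsilon)$$

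is $C^1$ in $(\epsilon,x)$.

Call $(A,u)$ *regular* if $u,Au,\dots,A^{n-1}u$ are independent. At $\epsilon=0$, SM3 is linear CG, because its subspace contains the CG step and lies in the Krylov space over which CG minimizes [10, Chapter 5]. For a regular pair, $v_0,\dots,v_{n-1}$ is then an orthonormal basis, $w_k=r_{k-1}p_{k-1}\ne0$ for $1\le k<n$, and $x_n=0$. By (2.2) and (2.7), at $\epsilon=0$ we have

$$\begin{aligned}\Omega_{n-1}&=\operatorname{Span}\{p_{n-1},Ap_{n-1},A^2p_{n-1}\},\\ \Pi&:=\operatorname{Span}\{p_{n-1},w_{n-1}\}=\operatorname{Span}\{p_{n-1},Ap_{n-1}\}.\end{aligned} \tag{4.6}$$

For small $\epsilon$, the successive subspaces have the bases $\{g_0\}$, $\{g_1,g_0\}$ and $\{g_k,g_{k-1},s_{k-1}\}$ for $2\le k<n$. By the implicit function theorem, $x_1,\dots,x_n$ are $C^1$ in $(\epsilon,u)$.

A dot will denote the $\epsilon$-derivative at $0$. In formulas for these derivatives, undotted quantities are evaluated at $\epsilon=0$. The derivatives are linear in $P$, with coefficients analytic in the regular pair $(A,u)$. In particular,

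$$\dot e_k=\frac{a_k}{\gamma_k}\bigl(\nabla P(x_{k+1})-\nabla P(x_k)\bigr),\qquad k<n. \tag{4.7}$$

Put $h=\dot g_n$. Differentiating $g_n\perp\Omega_{n-1}$ gives $h\perp\Omega_{n-1}$. If $h\ne0$, define $v=h/\|h\|$ and $W=\sigma'p_{n-1}+\eta'w_{n-1}\in\Pi$, where

$$\sigma'=\frac{\|h\|}{\gamma_{n-1}}-\frac{v^T\dot e_{n-1}}{a_{n-1}},\qquad\eta'=-\frac{r_{n-2}v^T\dot e_{n-2}+\dot\eta_{n-2}\,v^TAw_{n-2}}{w_{n-1}^TAw_{n-1}}. \tag{4.8}$$

Call $(A,P,u)$ *admissible* if $(A,u)$ is regular, $h\ne0$, $W\ne0$, and $v$ is not an eigenvector of $A$. In that case, let $v^+$ be the unit vector in the direction $(v^TAv)v-Av$. Let $p^+$ be the vector in $v^++\operatorname{Span}\{v,W\}$ that is $A$-orthogonal to $v$ and $W$. Admissible triples form an open set, on which $(v^+,p^+)$ is continuous.

**Lemma 4.4.** *For an admissible triple, $(v_{n+1},p_{n+1})\to(v^+,p^+)$ as $\epsilon\downarrow0$. For fixed $f$, the convergence is uniform on compact sets of admissible $u$.*

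*Proof.* We have $v_n\to v$ and $r_{n-1}/\epsilon\to\|h\|/\gamma_{n-1}$. The unscaled $n$-th iterate is $O(\epsilon^2)$, so $e_n=O(\epsilon^2)$.

Equations (2.4)–(2.6) at $k=n-1$ show first that $\sigma_{n-1}$ and $\eta_{n-1}$ are $O(\epsilon)$. Hence $p_n\to v$. Dividing the same equations by $\epsilon$ now gives $w_n/\epsilon\to W$.

By (2.2), $q_n\to Av-(v^TAv)v\ne0$, so $v_{n+1}\to v^+$. The plane $\operatorname{Span}\{v_n,w_n\}$ tends to $\operatorname{Span}\{v,W\}$. It contains $p_{n+1}-v_{n+1}$ and is orthogonal to $Ap_{n+1}-e_{n+1}$. Thus $p_{n+1}\to p^+$.

Because of the $C^1$ dependence on $(\epsilon,u)$, the same argument applies along any sequence $(\epsilon_j,u_j)\to(0,u)$ with $\epsilon_j>0$. This proves uniformity. □

### 4.4. Conic functions

The cubic term of (1.4) is $P_b(x)=-(b^Tx)\,x^TAx$. For linear CG we have $x_k^TAx_k-x_{k+1}^TAx_{k+1}=\gamma_k^2/a_k$, so (4.7) becomes

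$$\dot e_k=\gamma_kb+2a_k(b^Tx_k)v_k+2(b^Tx_{k+1})q_k. \tag{4.9}$$

Write $h=Tb$. This defines a linear map $T:\mathbb R^n\to\Omega_{n-1}^\perp$.

**Lemma 4.5.** *For a dense set of regular pairs $(A,u)$, the map $T$ is injective on $\operatorname{Span}\{v_3,\dots,v_{n-1}\}$.*

*Proof.* Fix the basis $v_0,\dots,v_{n-1}$ and scale $u$ so that $\gamma_0=1$. The corresponding regular pairs are parametrized by arbitrary positive numbers $a_0,\dots,a_{n-1},r_0,\dots,r_{n-2}$, through

$$A=\sum_{k=0}^{n-1}a_k(v_k-r_kv_{k+1})(v_k-r_kv_{k+1})^T,\qquad r_{n-1}=0,\qquad u=A^{-1}v_0.$$

The Gram determinant of $Tv_3,\dots,Tv_{n-1}$ is analytic on this connected parameter set. It is enough to show that it is nonzero somewhere.

Take $a_k=1$ and $r_0=\dots=r_{n-2}=r$, and let $r\downarrow0$. Then $A=I-rB+O(r^2)$, where $B$ has ones next to the diagonal and zeros elsewhere. Also $\gamma_k=r^k$, $x_k=O(r^k)$ and $w_k=O(r)$.

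Let $b$ be a unit vector orthogonal to $v_0,v_1,v_2$. Then $b^Tx_0=O(r)$, and (4.9) gives $\dot e_0=b+O(r)$ and $\dot e_k=O(r)$ for $k\ge1$. Since $p_1^Tb=0$, (2.4) gives $\dot\sigma_k-\dot r_k=O(r)$ for $k\le n-2$.

For $1\le k\le n-2$, both factors of $\eta_{k-1}\cdot v_{k+1}^TAw_{k-1}$ vanish at $\epsilon=0$. Hence (2.5), (2.6) and $v_2^Tb=0$ give

$$r^2\dot\eta_k=-r\,v_{k+1}^T\dot e_{k-1}+w_k^T(\dot e_{k+1}-r\dot e_k)=O(r^2).$$

By (2.8), it follows that $\dot E_0=b+O(r)$ and $\dot E_k=O(r)$ for $1\le k<n$.

We now use Paige's argument for the perturbed Lanczos process [11]. Let $V$ and $E$ have columns $v_k$ and $E_k$, $0\le k<n$, in coordinates for which $V=I$ at $\epsilon=0$. Let $\ell$ be the last coordinate vector. Then (2.7) reads

$$AV=VJ+q_{n-1}\ell^T+E,$$

where $J$ is symmetric and tridiagonal. Write $V^TV=I+Z+Z^T$, where $Z$ vanishes on and below the first superdiagonal. Differentiate the statement that $V^TAV$ is symmetric, and take strictly upper triangular parts, denoted by $\operatorname{up}$. Since $\ell^T\dot q_{n-1}=0$, we obtain

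$$\dot ZA-A\dot Z+\dot q_{n-1}\ell^T=\operatorname{up}(\dot E^T-\dot E).$$

Multiplying on both sides by a unit eigenvector $\xi=(\xi_0,\dots,\xi_{n-1})^T$ of $A$ removes the commutator and leaves

$$(\xi^T\dot q_{n-1})\,\xi_{n-1}=\xi_0\,(\xi^Tb)+O(r).$$

The matrix $B$ has simple eigenvalues, so the eigenvectors of $A$ tend, up to sign, to those of $B$. The latter satisfy $\xi_{n-1}=\pm\xi_0\ne0$. Therefore $\|\dot q_{n-1}\|\to1$, uniformly in $b$. Since $\dot q_{n-1}=-Tb/\gamma_{n-1}$, injectivity follows for small $r$. □

**Lemma 4.6.** *Let $(A,u)$ have the property in Lemma 4.5. As $b$ varies, the pairs $(v,\mathbb RW)$ are dense among all pairs consisting of a unit vector in $\Omega_{n-1}^\perp$ and a one-dimensional subspace of $\Pi$.*

*Proof.* Since $\dim\Omega_{n-1}^\perp=n-3$, the map $T$ is onto. Let $S$ be a linear right inverse. The kernel of $T$ has dimension three. It meets $\Omega_{n-1}$ in dimension at most one, because $T$ is injective on $\operatorname{Span}\{v_{n-2},v_{n-1}\}\subset\Omega_{n-1}$. As $\dot\eta_{n-2}$ is linear in $b$, there is $b_0\notin\Omega_{n-1}$ with $Tb_0=0$ and $\dot\eta_{n-2}(b_0)=0$.

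For a unit vector $v\perp\Omega_{n-1}$, take $b=Sv+\tau b_0$, so that $h=v$. By (4.8) and (4.9),

$$\sigma'=\frac1{\gamma_{n-1}}-\frac{\gamma_{n-1}}{a_{n-1}}v^Tb,$$

$$a_{n-1}\sigma'-(w_{n-1}^TAw_{n-1})\eta'=\frac{a_{n-1}}{\gamma_{n-1}}\|v\|^2+\dot\eta_{n-2}(Sv)\,v^TAw_{n-2}.$$

The last expression does not depend on $\tau$. It is a quadratic form in $v$, and is not identically zero because it is positive when $v\perp Aw_{n-2}$. Hence, for a dense set of $v$, both this form and $v^Tb_0$ are nonzero.

For such $v$, as $\tau$ varies, $W$ traces a straight line in $\Pi$ that misses the origin. So $\mathbb RW$ takes every value but one. □

### 4.5. The main theorem

**Theorem 4.7.** *Let $n\ge7$, $\kappa>1$, $0<\rho<\rho_\kappa$ and $\delta>0$. There are an open ball $\mathcal U\subset\mathbb R^n\setminus\{0\}$ and an open set $\mathcal J$ of pairs $(A,P)$, with $A$ positive definite of condition number less than $\kappa$ and $P$ a cubic form, such that the following hold.*

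(a) *The set $\mathcal J$ contains the pair $(A,P_b)$ of a conic function (1.4).*

(b) *Let $f$ be any $C^3$ function with $f(x)=\frac12x^TAx+P(x)+o(\|x\|^3)$ and $(A,P)\in\mathcal J$. There is $\epsilon_0>0$ such that SM3, started at $x_0=\epsilon u$ with $u\in\mathcal U$ and $0<\epsilon<\epsilon_0$ and run locally as in Assumption 2.1, never terminates and satisfies*

$$\rho-\delta<\frac{\|g_{k+1}\|}{\|g_k\|}<\rho+\delta\qquad\text{for every }k\ge n+1.$$

*Proof.* Take $\nu$ from Lemma 4.3, small enough that $\|A-A_*\|<\nu$ puts the spectrum of $A$ in $(\mu,L)$. It suffices to find an admissible triple $(A,P_b,u)$ with

$$\|A-A_*\|+\|v^+-v_*\|+\|p^+-p_*\|<\nu. \tag{4.10}$$

Indeed, admissibility and (4.10) are open conditions, so they then hold on a product $\mathcal J\times\overline{\mathcal U}$. Lemma 4.4 verifies the hypothesis of Lemma 4.3 at $m=n+1$ for small $\epsilon$, uniformly on $\overline{\mathcal U}$.

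**Step 1: suitable vectors for $A_*$.** A calculation in each rotation plane gives

$$v_*^T(zI-A_*)^{-1}w_*=\sum_{i=1}^3\frac{\omega_i\rho(t_i-\rho)}{\lambda_i(z-\lambda_i)}.$$

The residues at $\lambda_2$ and $\lambda_3$ are both negative, so this function has a zero $\theta\in(\lambda_2,\lambda_3)$. Put $c_0=(A_*-\theta I)^{-1}w_*$. Then $v_*\perp c_0$. Since $v_*\perp w_*$, we also have $v_*\perp A_*c_0$.

Let $\bar e$ be a unit eigenvector for $\lambda_0$. For small $\tau>0$, set

$$\tilde v=\bar e+\tau(\lambda_0I-A_*)^{-1}v_*,\qquad c=c_0-(\tilde v^Tc_0)\bar e,$$

where the inverse is taken on $\mathbb R^6$. Then $\tilde v\perp c$, and $(\lambda_0I-A_*)\tilde v=\tau v_*$ is orthogonal to $c$ and $A_*c$. Hence

$$v:=\tilde v/\|\tilde v\|\ \perp\ c,\ A_*c,\ A_*^2c .$$

These three vectors are independent, because $c$ has nonzero components in three eigenspaces. Put $W=(A_*-\theta I)c$, and form $(v^+,p^+)$ from $(A_*,v,W)$ as in Subsection 4.3.

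As $\tau\downarrow0$, we have $v\to\bar e$, $W\to w_*$ and $v^TA_*v=\lambda_0+O(\tau^2)$. Therefore

$$(v^TA_*v)v-A_*v=\tau v_*+O(\tau^2).$$

So $v$ is not an eigenvector, and $v^+\to v_*$. By (4.2), $p_*=v_*+w_*$ is $A_*$-orthogonal to $\bar e$ and $w_*$. Thus $p^+\to p_*$. Fix $\tau$ so that (4.10) holds for these data. It then holds for all data sufficiently close to $(A_*,v,\mathbb RW)$.

**Step 2: realization by a conic function.** Choose a regular pair $(A,c')$ close to $(A_*,c)$. Apply the Lanczos process to $A$ starting from $Ac'$, and number the resulting orthonormal basis backwards, as $v_{n-1},\dots,v_0$. In this basis $A$ is tridiagonal with nonzero off-diagonal entries. Hence $u=A^{-1}v_0$ gives a regular pair whose normalized CG gradients are $\pm v_k$. By (2.2), $Ap_{n-1}$ is parallel to $Ac'$, so $p_{n-1}$ is parallel to $c'$.

After a further arbitrarily small change of $(A,u)$, the conclusion of Lemma 4.5 holds. By (4.6), the spaces $\Omega_{n-1}$ and $\Pi$ are as close as we wish to $\operatorname{Span}\{c,A_*c,A_*^2c\}$ and $\operatorname{Span}\{c,A_*c\}$. Lemma 4.6 therefore supplies a vector $b$ whose pair $(v,\mathbb RW)$ is as close as we wish to that of Step 1. The triple $(A,P_b,u)$ is admissible and satisfies (4.10). □

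Theorem 4.7 also covers globally strongly convex objectives. Multiplying $P$ by a rescaled smooth cutoff, equal to one near $0$ and supported in a small ball, gives a $C^\infty$ function whose Hessian has spectrum in $[\mu,L]$ everywhere.

## 5. Comparison with the two-dimensional subspace

For SM2, Lemma 2.5 keeps $F_k$ close to its initial value $1$. We record the consequence that is needed for the comparison.

**Proposition 5.1.** *Let $f$ have a Lipschitz continuous Hessian near a nondegenerate minimizer $x^*$. Then the R-factor of SM2, run locally as in Assumption 2.1, tends to zero as $x_0\to x^*$.*

*Proof.* Since $\eta_k=0$, Lemmas 2.3 and 2.5 give $\|E_k\|+\|F_k-1\|_\Gamma=O(\zeta_0)$, uniformly in $k$. Fix $\delta>0$. We claim that, for $x_0$ close enough to $x^*$, no $n$ consecutive ratios $r_k$ are all at least $\delta$.

Suppose otherwise. Shift the indices and pass to a limit as $x_0\to x^*$. We obtain data with $\beta_0,\dots,\beta_{n-1}\ne0$, with $q_k\perp v_k$ and $F_k\equiv1$ for $0\le k\le n$, and satisfying (2.7) with $E_k=0$ for $1\le k\le n$.

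The rational functions $m_k=G(v_k,q_k)/G(v_k,v_k)$ vanish at infinity and have degree at most $n-1$. The identity $F_{k-1}=1$ reads

$$m_{k-1}\bigl(1+G(v_{k-1},q_{k-1})\bigr)=\beta_{k-1}^2G(v_k,v_k).$$

Together with (2.10), this gives

$$m_{k-1}=\frac{\beta_{k-1}^2}{z-\alpha_k-m_k}.$$

Hence $\deg m_{k-1}=\deg m_k+1$, where the zero function has degree zero. It follows that $\deg m_0\ge n$, a contradiction.

Whenever $r_k<\delta$, Lemma 2.3 gives $f_{k+1}\le C\delta^2f_k$, with $C$ depending only on $\mu$ and $L$. Since $f_k$ decreases, $R\le(C\delta^2)^{1/(2n)}$. As $\delta$ is arbitrary, the result follows. □

**Corollary 5.2.** *Let $n\ge7$, $\kappa>1$ and $\delta>0$. There are a conic function, whose Hessian at the minimizer has condition number less than $\kappa$, and a nonempty open cone with vertex at the minimizer, such that*

$$R(\mathrm{SM2})<\delta\qquad\text{and}\qquad\rho_\kappa-\delta<R(\mathrm{SM3})\le\rho_\kappa$$

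*for all starting points in the cone that are sufficiently close to the minimizer.*

*Proof.* Apply Theorem 4.7 with $\rho>\rho_\kappa-\delta/2$ and tolerance $\delta/2$. Since $\|g_k\|$ and $\|x_k\|$ are comparable, $R(\mathrm{SM3})>\rho_\kappa-\delta$. The other two inequalities are Theorem 3.1 and Proposition 5.1. □

## 6. Conclusion

(i) For $C^2$ functions with a nondegenerate minimizer and $n\ge7$, the worst-case R-factor of exact, unrestarted minimization over $\operatorname{Span}\{g_{k+1},s_k,y_k\}$ is the number $\rho_\kappa$ in (1.5). The supremum is unchanged if one allows only conic functions and starting points arbitrarily close to the minimizer.

(ii) On the slow examples, the R-factor of the two-dimensional method tends to zero as the starting point approaches the minimizer. Adding $y_k$ can therefore increase the asymptotic number of iterations per digit by an arbitrarily large factor, on an open set of problems.

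(iii) The slow regime is entered at iteration $n+1$, where the three spanning vectors are nearly dependent. A restart, or a determinant test of the kind used in [14], would change the run at that point. We have not determined the local rate under such a test, nor the sharp rate for $4\le n\le6$.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Stat. Math.* **11** (1959) 1–16.

[2] N. Andrei, An accelerated subspace minimization three-term conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms* **65** (2014) 859–874.

[3] A.I. Cohen, Rate of convergence of several conjugate gradient algorithms. *SIAM J. Numer. Anal.* **9** (1972) 248–259.

[4] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method. *IBM J. Res. Dev.* **16** (1972) 431–433.

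[5] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. Preprint arXiv:2301.01530 (2023).

[6] W.C. Davidon, Conic approximations and collinear scalings for optimizers. *SIAM J. Numer. Anal.* **17** (1980) 268–281.

[7] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. Preprint arXiv:2611.00727 (2026).

[8] Y. Li, Z. Liu and H. Liu, A subspace minimization conjugate gradient method based on conic model for unconstrained optimization. *Comput. Appl. Math.* **38** (2019).

[9] A. Miele and J.W. Cantrell, Study on a memory gradient method for the minimization of functions. *J. Optim. Theory Appl.* **3** (1969) 459–470.

[10] J. Nocedal and S.J. Wright, Numerical Optimization. Springer, New York (2006).

[11] C.C. Paige, Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem. *Linear Algebra Appl.* **34** (1980) 235–258.

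[12] M.J.D. Powell, Some convergence properties of the conjugate gradient method. *Math. Program.* **11** (1976) 42–49.

[13] O. Ragnisco, A discrete Neumann system. *Phys. Lett. A* **167** (1992) 165–171.

[14] G. Wang, M. Pei, Z. Wei and S. Yao, An alternative three-dimensional subspace method based on conic model for unconstrained optimization. *RAIRO-Oper. Res.* **58** (2024) 775–802.

[15] Y.X. Yuan, Analysis on the conjugate gradient method. *Optim. Methods Softw.* **2** (1993) 19–29.

[16] Y.X. Yuan and J. Stoer, A subspace study on conjugate gradient algorithms. *Z. Angew. Math. Mech.* **75** (1995) 69–77.
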